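# Dimension-Free Degree Bounds for Separating Invariants of Finite Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial model that is invariant to a group can tell all orbits apart only if its degree is high enough. Hordan, Derksen, Petrache and Dym observed that a single symmetry, acting as a rotation of order $\omega$, can force degree $\omega$. We prove a converse for every finite linear group $G$. If no eigenvalue of an element of $G$ has order above $\omega$, then the invariants of degree at most $10^6\omega^6(\log_2|G|)^4$ separate all orbits. The dimension of the representation does not appear, and neither parameter can be dropped. It follows that the worst-case separation degree of a finite group is polynomially bounded by that of its abelian subgroups, which answers the separating version of a question of Hegedűs, Maróti and Pyber. We also show that generating all invariants of an $N$-dimensional representation costs only a further factor $O(\sqrt{N\log|G|})$. The main new tool is a lower bound on the degree of a projective variety with many symmetries, which we derive from systolic geometry.

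## 1 Introduction

Many invariant models compute polynomials of their input, and their cost grows quickly with the degree. Such a model is *complete* if it distinguishes any two inputs that are not related by a symmetry. The smallest degree at which this is possible, the *separation degree*, is therefore a basic parameter of a group action.

Hordan et al. (2026) determined the order of this parameter for point clouds in fixed dimension, and bounded it for weighted graphs. Their upper bounds use the specific structure of Gram matrices. Their lower bound comes from a general principle. Suppose that a symmetry rotates a plane by $2\pi/\omega$, and that the unit circle of this plane meets more than one orbit. Then the separation degree is at least $\omega$.

This raises the question of whether slow rotations are the only reason for a high separation degree. For finite groups the classical upper bound is Noether's bound $|G|$, which can be far larger than the order of any rotation. For example, $GL_n(\mathbb F_2)$ has about $2^{n^2}$ elements, all of order less than $2^n$.

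We show that the answer is yes for all finite groups, up to a polynomial and a power of $\log|G|$. The bound holds for every input, including degenerate ones, and does not depend on the dimension of the input space.

Our contributions are the following.

1. The bound $O(\omega^6\log^4|G|)$ on the separation degree of any finite linear group (Theorem 2).
2. An inequality between the degree of a projective variety and the number of its linear symmetries (Theorem 3).
3. A bound for generating invariants that grows only with the square root of the dimension (Theorem 4).
4. A polynomial bound in terms of abelian subgroups (Corollary 6), and depth bounds for complete tensor product networks (Corollary 7).

### 1.1 Related Work

**Invariant theory.** Noether (1916) proved that the invariants of a finite group are generated, and hence separate orbits, in degree at most $|G|$. For an abelian group of exponent $\omega$, a theorem of van Emde Boas and Kruyswijk (1969) lowers this to $\omega(1+\ln(|G|/\omega))$. Theorem 2 is a nonabelian counterpart for separation. For permutation representations, Göbel (1995) gave a bound quadratic in the dimension.

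For general groups, Cziszter and Domokos (2014) classified the cases in which Noether's bound is attained within a factor two. Hegedűs, Maróti and Pyber (2019) obtained power savings, including the bound $|G|^{39/40}$ for simple groups of Lie type. Their Question 2 asks whether the worst-case generation degree of $G$ is at most the hundredth power of the largest such degree among its abelian subgroups. We know of no published dimension-free bound for all finite groups, even for separation, that is polynomial in $\omega$ and $\log|G|$.

**Methods.** We cut down singular loci by the method of Angehrn and Siu (1995); see Lazarsfeld (2004, §10.4). Our counting arguments follow the monomial degenerations of de Fernex, Ein and Mustață (2004), and are close in spirit to the volume estimates of Fujita (2018). The use of the graphs of group elements in Theorem 4 comes from Derksen (1999).

The principle that a space of small volume is close to a complex of lower dimension goes back to Gromov (1983). It was developed by Guth (2017), Liokumovich et al. (2022) and Papasoglu (2020). We use the version of Nabutovsky (2022).

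### 1.2 Notation

Throughout, $V$ is a real or complex vector space of dimension $N$, and $G\le GL(V)$ is a nontrivial finite group. We write
$$\omega=\text{the largest order of a complex eigenvalue of an element of }G,\qquad \ell=\log_2|G|.$$
Thus $\omega$ is at most the largest order of an element of $G$.

The *separation degree* $D(G,V)$ is the least $D$ such that any two orbits are distinguished by an invariant polynomial of degree at most $D$. The *generation degree* $\beta(G,V)$ is the least degree up to which invariants generate the invariant ring. For complex $V$, we let $\sigma(G,V)$ be the least $\sigma$ such that the homogeneous invariants of degrees $1,\dots,\sigma$ have no common zero besides the origin. Then $\sigma\le D\le\beta$.

For an abstract finite group, $\beta_{\rm sep}(G)$ is the supremum of the separation degree over all its complex representations.

## 2 Degree Bounds for Separating Polynomials of Finite Groups

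We first record two lower bounds (Subsection 2.1), and then state the upper bound (Subsection 2.2). We then turn to generators (Subsection 2.3) and to abelian subgroups (Subsection 2.4).

### 2.1 Lower Bounds

Part (a) below is the principle of Hordan et al. (2026, Proposition 3), specialized to finite groups. Part (b) is a standard example.

**Proposition 1.**

(a) $D(G,V)\ge\omega$.

(b) Let $p$ be prime, and let $G\cong(\mathbb Z/p)^r$ be the group of diagonal matrices in $SL_{r+1}(\mathbb C)$ whose entries are $p$-th roots of unity. Then $D(G,\mathbb C^{r+1})\ge r+1$.

*Proof.* (a) Suppose that $gv=\zeta v$, where $v\ne0$ and $\zeta$ has order $\omega$. A homogeneous invariant that is nonzero at $v$ has degree divisible by $\omega$. So lower degrees do not separate $v$ from $0$. This covers complex $V$, and real $V$ with $\omega=2$. For real $V$ with $\omega\ge3$, some element rotates a plane by $2\pi/\omega$. The unit circle of that plane meets infinitely many orbits, so the cited proposition applies.

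(b) The points $(1,1,\dots,1)$ and $(e^{2\pi i/p},1,\dots,1)$ lie in different orbits. The invariants are spanned by invariant monomials. An invariant monomial that omits a variable has all its exponents divisible by $p$, so it takes the same value at both points. ∎

Cyclic groups show that an upper bound must depend on $\omega$. Part (b) with $p=2$ shows that a dimension-free bound must also depend on $\ell$.

### 2.2 Upper Bound

Our main result is that these two parameters suffice.

**Theorem 2.** Let $G\le GL(V)$ be a nontrivial finite group.

(a) Every function on an orbit of $G$ is the restriction of a polynomial of degree at most $4.1\cdot10^5\,\omega^6\ell^4$.

(b) The separation degree satisfies
$$\omega\ \le\ D(G,V)\ \le\ 10^6\,\omega^6\,\ell^4 .$$

Interpolation on a finite set is hard when many of its points lie on a variety of low degree, such as the circle in Proposition 1. The next theorem says that a variety of low degree can have many symmetries only if one of them has an eigenvalue of large order.

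**Theorem 3.** Let $H\le GL_{n+1}(\mathbb C)$ be a finite group, all of whose eigenvalues have order at most $\omega$. Let $Z\subseteq\mathbb P^n$ be an irreducible $H$-stable variety of dimension $k\ge1$, and let $\bar H$ be the image of $H$ in $\operatorname{Aut}(Z)$. Then
$$|\bar H|\ \le\ \deg Z\cdot(640\,k\,\omega^3)^{2k}.$$

The bound $\deg Z\cdot q^k$, where $q$ is the exponent of $H$, is elementary, because $\mathcal O(q)$ descends to $Z/H$. However, $q$ is the least common multiple of the eigenvalue orders, and can be exponential in their maximum $\omega$.

*Proof idea for Theorem 3.* If the inequality fails, then $Z/H$ has very small volume. It can then be covered by small open sets whose nerve has dimension less than $2k$. The transition functions of $\mathcal O(1)$ over these sets are nearly constant, up to phases that are approximate eigenvalues of elements of $H$. Roots of unity of order at most $\omega$ are well separated, so these phases can be rounded consistently. Hence $c_1(\mathcal O(1))$ comes from the nerve, and its $k$-th power vanishes. But this power computes $\deg Z$. The full proof is in Appendix A.

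*Proof idea for Theorem 2.* By Nadel vanishing, it suffices to construct a fractional linear system on $\mathbb P^N$ that is sufficiently singular at the points of the orbit and mild around them. A system of degree $N+m$ gives interpolation in degree about $m$.

A monomial count produces a system of degree $N+O(\ell)$ whose bad locus contains the orbit and has dimension at most $\ell$. This step removes the dependence on $N$. We then lower the dimension repeatedly, using invariant hypersurfaces. By Theorem 3, a step from dimension $k$ costs $O(k^3\omega^6)$ in degree. The full proof is in Appendix B.

### 2.3 Degree Bounds for Generators

A standard argument with regular sequences gives $\beta\le N\sigma$. The factor $N$ can be reduced whenever $\log|G|$ is small compared with $N$.

**Theorem 4.** For complex $V$,
$$\beta(G,V)\ \le\ \sigma(G,V)\left(\sqrt{N\ln(3|G|)}+2\right).$$

*Proof idea.* We apply the same monomial count on $V\times V$, with the graphs of the group elements in place of the points of an orbit. The full proof is in Appendix C.

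**Corollary 5.** Every nontrivial finite linear group satisfies $\beta(G,V)=O(\omega^6\ell^{9/2}\sqrt N)$. In particular, the invariants of every finite subgroup of $GL_N(\mathbb Q)$ are generated in degree polynomial in $N$.

*Proof.* Extending scalars to $\mathbb C$ does not change $\beta$, so the first claim follows from Theorems 2 and 4. Theorem 3, applied to $Z=\mathbb P(V\oplus\mathbb C)$, gives $\ell\le2N\log_2(640N\omega^3)$. For rational matrices, Euler's function satisfies $\varphi(\omega)\le N$, and hence $\omega\le2N^2$. ∎

### 2.4 Degree Bounds in Terms of Abelian Subgroups

**Corollary 6.** There is an absolute constant $C$ such that every finite group satisfies
$$\beta_{\rm sep}(G)\ \le\ C\cdot\max\{\beta_{\rm sep}(B): B\le G\text{ abelian}\}^{15}.$$

*Proof.* We may assume that $G$ is nontrivial. Let $b\ge2$ be the maximum. By Proposition 1(a), every element of $G$ has order at most $b$. By Proposition 1(b), every abelian subgroup has rank less than $b$. So every abelian subgroup has order at most $b^b$.

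Pyber (1997) proved that $G$ has an abelian subgroup of order at least $2^{\epsilon\sqrt{\log_2|G|}}$, for an absolute $\epsilon>0$. Therefore $\log_2|G|=O(b^2\log^2b)$. Theorem 2, applied to the image of $G$ in any representation, gives the bound $O(b^{14}\log^8b)$. ∎

This is the inequality asked for by Hegedűs, Maróti and Pyber, up to a constant, with separation in place of generation. Pyber's theorem is the only place where we rely on the classification of finite simple groups.

For the example in the introduction, Theorem 2 gives
$$2^n-1\ \le\ \beta_{\rm sep}(GL_n(\mathbb F_2))\ \le\ 10^6\,n^8\,2^{6n},$$
whereas $|G|^{39/40}$ is $2^{\Theta(n^2)}$.

## 3 Quantitative Completeness Bounds for Invariant Models

A *tensor product network* of depth $T$ starts from $h_0=(1,v)$ and computes
$$h_{t+1}=\Lambda_t(h_t\otimes h_t),$$
where each $\Lambda_t$ is an equivariant linear map. Its output is an arbitrary function of the invariant channels of $h_T$. We place no restriction on the width.

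**Corollary 7.** The least depth $T$ of a complete tensor product network for $(G,V)$ satisfies
$$\log_2\omega\ \le\ T\ \le\ 6\log_2\omega+4\log_2\log_2|G|+21.$$

*Proof.* The invariant channels of $h_T$ are invariant polynomials of degree at most $2^T$. If every $\Lambda_t$ is the identity, they span all such polynomials. Hence $T=\lceil\log_2D(G,V)\rceil$, and Theorem 2 applies. ∎

There is a similar statement for equivariant outputs. The value of an equivariant map at $v$ must be fixed by the stabilizer $G_v$. At the degree of Theorem 2(a), this is the only constraint.

**Corollary 8.** Let $W$ be a representation of $G$, let $v\in V$, and let $w\in W$ be fixed by $G_v$. Then there is an equivariant polynomial map $F:V\to W$ of degree at most $4.1\cdot10^5\omega^6\ell^4$ with $F(v)=w$.

*Proof.* Let $p$ interpolate the indicator function of $v$ on $Gv$, and set $F(x)=|G_v|^{-1}\sum_g p(g^{-1}x)\,gw$. ∎

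## 4 Conclusion, Limitations and Future Work

We have shown that a finite group action has a high separation degree only if some symmetry has an eigenvalue of large order, or $\log|G|$ is large.

Three limitations remain.

- **Exponents.** We do not expect the exponents $6$ and $4$ to be optimal. The abelian case suggests the bound $O(\omega\log|G|)$. For weighted graphs, our general bound is weaker than the cubic bound of Hordan et al. (2026).
- **Generators.** Our bound for generators still contains $\sqrt N$. So we do not settle the question of Hegedűs, Maróti and Pyber in its original form.
- **Infinite groups.** We treat only finite groups, while the rotation lower bound holds for all compact groups.

### AI use statement

The results and the text of this paper were produced by an AI system.

## A Symmetric Varieties: Proof of Theorem 3

Choose an $H$-invariant Hermitian inner product, linear in the first variable. We represent points of $\mathbb P^n$ by unit vectors and use the metric
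$$d([u],[v])=\min_{|t|=1}\|u-tv\|.$$
Let $\pi:Z\to Q=Z/H$ be the quotient map, and give $Q$ the quotient metric. Set
$$\delta=\frac1{20\,\omega^3}.$$
We will use that a root of unity $\zeta\ne1$ of order at most $q$ satisfies $|\zeta-1|\ge2\sin(\pi/q)\ge4/q$.

### A.1 Approximate eigenvalues

Let $x\in Q$ be represented by a unit vector $v$. Let $\Sigma_r(x)$ be the set of roots of unity $\zeta$ of order at most $\omega$ such that $\|hv-\zeta v\|\le r$ for some $h\in H$. This set does not depend on the representative $v$, and it is closed under inversion.

**Lemma 9.**

(a) If $h\in H$ and $\|hv-tv\|\le r$, then $|t-\zeta|\le r$ for some $\zeta\in\Sigma_{2r}(x)$.

(b) $\Sigma_r(x)\subseteq\Sigma_{r+2d(x,y)}(y)$ for all $x,y\in Q$.

(c) If $r+r'<4/\omega^3$, then $\Sigma_r(x)\,\Sigma_{r'}(x)\subseteq\Sigma_{r+r'}(x)$.

*Proof.* (a) Since $h$ is unitary, it has an eigenvalue $\zeta$ within $r$ of $t$. Then $\|hv-\zeta v\|\le2r$.

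(b) Choose representatives at distance $d(x,y)$ and use the triangle inequality.

(c) Let $h,h'$ be witnesses for $\zeta,\zeta'$. Then $\|hh'v-\zeta\zeta'v\|\le r+r'$, so $hh'$ has an eigenvalue $\xi$ within $r+r'$ of $\zeta\zeta'$. The root of unity $\zeta\zeta'/\xi$ has order at most $\omega^3$, and its distance from $1$ is less than $4/\omega^3$. Hence $\zeta\zeta'=\xi$, which has order at most $\omega$. ∎

### A.2 The quotient is not close to a complex of lower dimension

**Lemma 10.** Let $\{O_a\}$ be a finite open cover of $Q$ in which each $O_a$ lies in an open ball of radius $\delta$. Then some point lies in at least $2k+1$ of the sets.

*Proof.* Suppose not. Then the nerve $\mathcal N$ of the cover has dimension at most $2k-1$.

*A cover of $Z$.* Let $x_a$ be the center of a ball containing $O_a$, and represent it by a unit vector $v_a$. For $\alpha=(a,h)$ with $h\in H$, put $u_\alpha=hv_a$ and
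$$W_\alpha=\{[z]\in Z:\ \pi[z]\in O_a,\ d([z],[u_\alpha])<\delta\}.$$
For fixed $a$, these open sets cover $\pi^{-1}(O_a)$. Below, $\alpha,\beta,\gamma$ denote indices lying over $a,b,c$.

For a unit vector $z$ over $W_\alpha$, let $t_\alpha(z)=\langle z,u_\alpha\rangle/|\langle z,u_\alpha\rangle|$. Then $\|z-t_\alpha(z)u_\alpha\|<\delta$. The ratios $\tau_{\alpha\beta}=t_\alpha/t_\beta$ depend only on $[z]$, and are unitary transition functions for $\mathcal O(1)|_Z$. They satisfy
$$\|\tau_{\alpha\beta}\,u_\alpha-u_\beta\|<2\delta\qquad\text{on }W_\alpha\cap W_\beta. \tag{1}$$
In particular, any two values of $\tau_{\alpha\beta}$ differ by less than $4\delta$.

*Rounding the transition functions.* For each ordered pair $(a,b)$ with $O_a\cap O_b\neq\emptyset$, fix a value $s_{ab}$ taken by one of the functions $\tau_{\alpha\beta}$ lying over it.

Let $\tau$ be a value of any $\tau_{\alpha\beta}$ over the same pair. By (1), there are $p,p_0\in H$ such that both $\tau\,pv_a$ and $s_{ab}\,p_0v_a$ are within $2\delta$ of $v_b$. Hence
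$$\|p^{-1}p_0v_a-(\tau/s_{ab})v_a\|<4\delta.$$
By Lemma 9(a), $\tau/s_{ab}$ is within $4\delta$ of some $\zeta_{\alpha\beta}\in\Sigma_{8\delta}(x_a)$. So on all of $W_\alpha\cap W_\beta$ we have $|\tau_{\alpha\beta}-s_{ab}\zeta_{\alpha\beta}|<8\delta$, and we can write
$$\tau_{\alpha\beta}=s_{ab}\,\zeta_{\alpha\beta}\,e^{i\lambda_{\alpha\beta}},\qquad|\lambda_{\alpha\beta}|<13\delta,$$
with $\lambda_{\alpha\beta}$ real and continuous.

*The Chern cocycle.* On a nonempty triple intersection, set
$$\kappa_{\alpha\beta\gamma}=\lambda_{\alpha\beta}+\lambda_{\beta\gamma}-\lambda_{\alpha\gamma},\qquad \xi_{\alpha\beta\gamma}=\zeta_{\alpha\beta}\,\zeta_{\beta\gamma}\,\zeta_{\alpha\gamma}^{-1}.$$
The identity $\tau_{\alpha\beta}\tau_{\beta\gamma}=\tau_{\alpha\gamma}$ gives
$$e^{-i\kappa_{\alpha\beta\gamma}}=\frac{s_{ab}\,s_{bc}}{s_{ac}}\,\xi_{\alpha\beta\gamma},\qquad|\kappa_{\alpha\beta\gamma}|<39\delta<\pi. \tag{2}$$
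Thus each $\kappa_{\alpha\beta\gamma}$ is a constant.

Choose real constants $\theta_{\alpha\beta}$ with $e^{i\theta_{\alpha\beta}}=s_{ab}\zeta_{\alpha\beta}$. Up to sign, $c_1(\mathcal O(1)|_Z)$ is represented by the Čech coboundary of $(\theta+\lambda)/2\pi$. The cochain $\theta$ has constant values, so its coboundary is trivial in cohomology with real coefficients. Therefore $\kappa/2\pi$ represents $\pm c_1$ in $H^2(Z,\mathbb R)$.

*Descent to the nerve.* We have $d(x_a,x_b)<2\delta$, so Lemma 9(b) gives $\zeta_{\beta\gamma}\in\Sigma_{12\delta}(x_a)$. Since $28\delta<4/\omega^3$, Lemma 9(c) shows that $\xi_{\alpha\beta\gamma}$ has order at most $\omega$. By (2), it lies within $39\delta$ of $s_{ac}/(s_{ab}s_{bc})$.

Distinct roots of unity of order at most $\omega$ are at least $4/\omega^2>78\delta$ apart. So $\xi_{\alpha\be\gamma}$, and with it $\kappa_{\alpha\beta\gamma}$, depends only on $(a,b,c)$.

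Thus $\kappa$ is the pullback of an ordered cochain on $\mathcal N$. Every ordered simplex of $\mathcal N$ lifts to the nerve of $\{W_\alpha\}$, so this cochain is a cocycle. Since $H^{2k}(\mathcal N,\mathbb R)=0$, we obtain $c_1^k=0$ in $H^{2k}(Z,\mathbb R)$. But $c_1^k$ evaluates to $\deg Z>0$ on the fundamental class of $Z$. This is a contradiction. ∎

### A.3 From width to volume

The Hausdorff content $\mathrm{HC}_m$ of a subset of a metric space is the infimum of $\sum r_i^m$ over its covers by balls of radii $r_i$. We use the following theorem.

> **Theorem (Nabutovsky, 2022).** Let $Q$ be a compact metric space, $m\ge1$ an integer and $r>0$. Suppose that every ball of radius $r$ has $\mathrm{HC}_m$ less than $(r/4m)^m$. Then there is a continuous map from $Q$ to an $(m-1)$-dimensional simplicial complex, each of whose fibers lies in a ball of radius $r$.

*Proof of Theorem 3.* Suppose that $\mathrm{HC}_{2k}(Q)<(\delta/16k)^{2k}$. Apply the theorem with $m=2k$ and $r=\delta/2$. By compactness, each point of the image has a neighborhood whose preimage lies in an open ball of radius $\delta$. The image is compact and has covering dimension at most $2k-1$. So these neighborhoods have a finite open refinement of multiplicity at most $2k$. Its pullback to $Q$ contradicts Lemma 10. Hence
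$$\mathrm{HC}_{2k}(Q)\ge(\delta/16k)^{2k}. \tag{3}$$

For an upper bound, use the Fubini–Study metric induced by the unit sphere, which dominates $d$. By Wirtinger's theorem, the $2k$-dimensional Hausdorff measure of $Z$ is $\frac{\pi^k}{k!}\deg Z$. The factor $\pi^k/k!$ is the volume of the unit ball in $\mathbb R^{2k}$.

The group $\bar H$ acts by isometries, and freely outside a proper subvariety. So a Borel fundamental domain has measure $\frac{\pi^k}{k!}\deg Z/|\bar H|$. By the definition of Hausdorff measure, it has covers by sets of diameters $d_i$ for which $\sum(d_i/2)^{2k}$ exceeds $\deg Z/|\bar H|$ by arbitrarily little. The images of these sets cover $Q$ and lie in balls of radii $d_i$. Therefore
$$\mathrm{HC}_{2k}(Q)\le2^{2k}\deg Z/|\bar H|. \tag{4}$$
Combining (3) and (4) gives $|\bar H|\le\deg Z\,(32k/\delta)^{2k}$, which is the claim. ∎

## B Upper Bound: Proof of Theorem 2

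### B.1 Background on multiplier ideals

Our reference is Lazarsfeld (2004, Chapter 9). A *system* on a smooth complex variety $Y$ is a formal product $\mathfrak b=\prod\mathfrak a_i^{c_i}$ of nonzero ideal sheaves, with rational exponents $c_i\ge0$.

Let $E$ be a prime divisor on a smooth birational model of $Y$. Its *center* is its image in $Y$. Its *log discrepancy* $A(E)$ is one plus its coefficient in the relative canonical divisor. We put $\operatorname{ord}_E\mathfrak b=\sum c_i\operatorname{ord}_E\mathfrak a_i$. The multiplier ideal is
$$\mathcal J(\mathfrak b)=\{f:\ \operatorname{ord}_Ef+A(E)>\operatorname{ord}_E\mathfrak b\ \text{ for all }E\}.$$
Its zero set $\operatorname{Nklt}(\mathfrak b)$ is the union of the centers of the divisors with $\operatorname{ord}_E\mathfrak b\ge A(E)$. It contains every smooth subvariety along which the order of $\mathfrak b$ is at least the codimension.

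The system is *log canonical (lc) at $v$* if $\operatorname{ord}_E\mathfrak b\le A(E)$ whenever the center of $E$ contains $v$. The centers for which equality holds are its *lc centers* through $v$.

These conditions can be tested on the finitely many divisors of one log resolution. This has two consequences. First, being lc is an open condition. Second, suppose that $\mathfrak b$ is lc at $v$ and that a system $\mathfrak c$ vanishes at $v$. Then there is a largest $\gamma\ge0$ such that $\mathfrak b\,\mathfrak c^\gamma$ is lc at $v$, which we call the *threshold*. It is rational, and $\mathfrak b\,\mathfrak c^\gamma$ has an lc center through $v$ inside the zero set of $\mathfrak c$.

We identify a nonzero space of forms of one degree with the ideal it generates. If $U_i$ consists of forms of degree $d_i$, the *degree* of $\prod U_i^{c_i}$ is $\sum c_id_i$. We call this system *$G$-stable* if each $U_i$ is.

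We use four standard results.

**(F1) Nadel vanishing** (Lazarsfeld, §9.4). If a system on $\mathbb P^N$ has degree $c$, then $H^1(\mathbb P^N,\mathcal J(\mathfrak b)(m))=0$ for all integers $m>c-N-1$.

**(F2) Restriction** (Lazarsfeld, §9.5). Let $T$ be a smooth curve, and let $\mathfrak b$ be a system on $Y\times T$ that restricts to a system $\mathfrak b_t$ on every fiber. Then $\mathcal J(\mathfrak b_t)\subseteq\mathcal J(\mathfrak b)\cdot\mathcal O_{Y\times\{t\}}$, with equality for general $t$. In particular, if $t\mapsto z_t$ is a morphism and $z_t\in\operatorname{Nklt}(\mathfrak b_t)$ for general $t$, then this holds for all $t$.

**(F3) Monomial ideals** (Howald, 2001). For a monomial ideal $\mathfrak a$, the origin lies in $\operatorname{Nklt}(\mathfrak a^c)$ exactly when $\mathbf 1=(1,\dots,1)$ is not in the interior of $c$ times the Newton polyhedron of $\mathfrak a$.

**(F4) Centroids** (Grünbaum, 1960). A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

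### B.2 Removing the dimension

**Lemma 11.** Let $U$ be a nonzero space of forms of one degree on $\mathbb C^M$, and let $s$ be a positive integer. Suppose that $\operatorname{Nklt}(U^{1/s})\subseteq\mathbb C^M$ is nonempty, of dimension at least $i$. Then there is a nonzero $w\in\mathbb R_{\ge0}^M$, with at least $i$ zero coordinates, such that every lexicographic leading monomial $x^\alpha$ of an element of $U$ satisfies
$$\langle w,\alpha\rangle\ge s\langle w,\mathbf 1\rangle.$$

*Proof.* A suitable diagonal one-parameter subgroup gives a family $U_t$ over $\mathbb A^1$ with the following properties. For $t\ne0$, the space $U_t$ is obtained from $U$ by rescaling coordinates. The space $U_0$ is spanned by the leading monomials of $U$.

All the loci $\operatorname{Nklt}(U_t^{1/s})$ are cones. By (F2) and upper semicontinuity of fiber dimension at the origin, $\operatorname{Nklt}(U_0^{1/s})$ has dimension at least $i$. It is stable under the diagonal torus, so it contains a coordinate subspace of dimension $i$.

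Localize at a general point of this subspace, where the corresponding $i$ variables are units. Apply (F3) to the monomial ideal in the remaining variables. A hyperplane separating $s\mathbf 1$ from the interior of its Newton polyhedron gives $w$. ∎

**Lemma 12.** Let $1\le j<N$, and let $X\subset\mathbb P^N$ have fewer than $2^j$ points. Let $U$ be the space of forms of degree $(N+6j)s$ that vanish to order at least $Ns$ at every point of $X$. For large $s$, we have $U\ne0$ and
$$X\subseteq\operatorname{Nklt}(U^{1/s})\subseteq\mathbb P^N,\qquad\dim\operatorname{Nklt}(U^{1/s})<j.$$

*Proof.* Put $a_m=m^m/m!$, so that $a_{m+1}/a_m=(1+1/m)^m\le e$. The codimension of $U$ among all forms of its degree is at most
$$|X|\binom{Ns+N-1}{N}=(|X|+o(1))\,a_Ns^N. \tag{5}$$

Suppose that the locus has dimension at least $j$. Apply Lemma 11 on $\mathbb C^{N+1}$ with $i=j+1$. Split an exponent vector as $(\alpha',\alpha'',\alpha_0)$, with $N-j$, $j$ and $1$ coordinates, so that $w$ is supported on $\alpha'$. Consider the region in $\mathbb R_{\ge0}^N$ given by
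$$|\alpha'|\le(N-j+1)s,\qquad\langle w,\alpha'\rangle<s\langle w,\mathbf 1\rangle,\qquad|\alpha''|\le6js,$$
where $|\cdot|$ is the sum of the coordinates. Each lattice point of this region determines a monomial of degree $(N+6j)s$ that is not a leading monomial of $U$.

The region is closed under rounding down, so it has at least as many lattice points as its volume. The simplex $|\alpha'|\le(N-j+1)s$ has centroid $s\mathbf 1$ and volume $a_{N-j+1}s^{N-j}$. By (F4), the volume of the region is at least
$$\frac1e\,a_{N-j+1}\,\frac{(6j)^j}{j!}\,s^N\ \ge\ \Big(\frac6e\Big)^ja_Ns^N\ >\ 2^ja_Ns^N.$$
For large $s$, this contradicts (5).

The same count, without the condition involving $w$, shows that the total number of monomials exceeds (5). Hence $U\ne0$. Finally, $U^{1/s}$ has order at least $N$ at each point of $X$, which gives the inclusion. ∎

### B.3 Cutting down with invariants

Let $V$ be complex. The group $G$ acts on $\mathbb P^N=\mathbb P(V\oplus\mathbb C)$, trivially on the last coordinate. This adds only the eigenvalue $1$. We regard $V$ as an affine chart, and fix $v\in V$. Set
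$$M_k=(640\,k\,\omega^3)^2+1.$$
The next lemma is an equivariant form of the Angehrn–Siu step.

**Lemma 13.** Let $\mathfrak b$ be a $G$-stable system on $\mathbb P^N$ that is lc at $v$ and has an lc center $Z\ni v$ of dimension $k\ge1$. Then there is a $G$-stable system of degree at most $\deg\mathfrak b+kM_k$ that is lc at $v$ and has an lc center through $v$ of dimension less than $k$.

*Proof.* *Step 1: counting invariants on $Z$.* Let $H\le G$ be the stabilizer of $Z$, and let $\bar Z$ be the image of $Z$ in $\mathbb P^N/G$. The map $Z\to\bar Z$ has degree $|\bar H|$. The bundle $\mathcal O(|G|)$ descends to an ample line bundle on $\mathbb P^N/G$.

Let $m$ be a large multiple of $|G|$. By Serre vanishing and asymptotic Riemann–Roch on $\bar Z$, the restrictions to $Z$ of the $G$-invariant forms of degree $m$ span a space of dimension
$$(1+o(1))\,\frac{\deg Z}{|\bar H|}\cdot\frac{m^k}{k!}.$$
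Take $m=M_k\mu$, where $\mu$ is a large multiple of $|G|$. Theorem 3 gives $M_k^k\deg Z/|\bar H|>1$. So there is a space $S$ of invariant forms of degree $m$ that restricts injectively to $Z$ and satisfies
$$\dim S>\binom{\mu+k-1}{k}. \tag{6}$$
We also take $\mu$ so large that the space $I_m$ of forms of degree $m$ vanishing on $GZ$ has zero set exactly $GZ$.

*Step 2: singularities at general points of $Z$.* Choose a log resolution of $\mathfrak b$ that contains a divisor $E$ with center $Z$ and $\operatorname{ord}_E\mathfrak b=A(E)$. There is a dense open set $Z^0$ of smooth points of $Z$ with the following property. Over each $z\in Z^0$ there is a point of $E$ that lies on no other divisor of the resolution, and at which $E\to Z$ is a submersion.

Near that point, choose coordinates $(u,y_1,\dots,y_k,\dots)$ such that $E=\{u=0\}$ and the $y_i|_E$ are pullbacks of coordinates on $Z$ centered at $z$. Let $F$ be the divisor of the weighted blow-up of $(u,y_1,\dots,y_k)$ with weights $(\mu,1,\dots,1)$. Its center in $\mathbb P^N$ is $z$, and
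$$A(F)=\mu A(E)+k,\qquad\operatorname{ord}_F\mathfrak b=\mu A(E). \tag{7}$$
If the restriction of a form to $Z$ vanishes to order at least $\mu$ at $z$, then its pullback lies in $(u)+(y_1,\dots,y_k)^\mu$. It therefore has order at least $\mu$ along $F$.

*Step 3: moving to $v$.* Choose a smooth curve $T$, a point $0\in T$, and a morphism $t\mapsto z_t\in Z$ with $z_0=v$ and $z_t\in Z^0$ for general $t$.

Vanishing on $Z$ to order $\mu$ at $z_t$ imposes at most $\binom{\mu+k-1}{k}$ linear conditions. By (6), these have a nonzero solution $f_t\in S\otimes\mathbb C(T)$. After multiplying by a power of a uniformizer and shrinking $T$, we may assume that $f_t$ is regular and nonzero for all $t$. In particular $f_0|_Z\ne0$.

Put $\mathfrak c_t=I_m+\mathbb Cf_t$. For general $t$, the divisor $F$ over $z_t$ has $\operatorname{ord}_F\mathfrak c_t\ge\mu$. Let $\gamma>k/\mu$ be rational, and choose a rational $\theta<1$ with
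$$\theta\,(\mu A(E)+\gamma\mu)\ge\mu A(E)+k.$$
By (7), $z_t\in\operatorname{Nklt}\big((\mathfrak b\,\mathfrak c_t^\gamma)^\theta\big)$ for general $t$. By (F2), the same holds for $t=0$. Since $\theta<1$, the system $\mathfrak b\,\mathfrak c_0^\gamma$ is not lc at $v$.

It follows that $\mathfrak c_0$ vanishes at $v$, and that its threshold $\gamma_0$ with respect to $\mathfrak b$ is at most $k/\mu$. The system $\mathfrak b\,\mathfrak c_0^{\gamma_0}$ is $G$-stable and lc at $v$, and its degree is at most $\deg\mathfrak b+kM_k$. It has an lc center through $v$ inside $GZ\cap\{f_0=0\}$. The invariant $f_0$ does not vanish identically on any translate of $Z$, so this set has dimension less than $k$. ∎

### B.4 Proof of Theorem 2

We may assume that $V$ is complex. For real $V$, complexify and take real or imaginary parts of the resulting polynomials.

**Part (a).** Let $X=Gv$ and $j=\lfloor\ell\rfloor+1\le2\ell$. Adding trivial summands to $V$, we may assume that $N>j$. This changes neither $\omega$ nor $\ell$, and polynomials can be restricted back to $V$.

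The space $U$ of Lemma 12 is $G$-stable. The threshold $\lambda$ of $U^{1/s}$ at $v$ is at most $1$. So $U^{\lambda/s}$ has degree at most $N+6j$, is lc at $v$, and has an lc center through $v$. This center lies in $\operatorname{Nklt}(U^{1/s})$, so its dimension is at most $\lfloor\ell\rfloor$.

Apply Lemma 13 until the center is a point. Each dimension occurs at most once. We obtain a $G$-stable system $\mathfrak b$ that is lc at $v$, has $\{v\}$ as an lc center, and satisfies
$$\deg\mathfrak b\le N+6j+\sum_{k=1}^{\lfloor\ell\rfloor}kM_k\le N+12\ell+409601\,\omega^6\ell^4.$$

Let $\mathfrak q$ be the space of forms of degree $|X|$ vanishing on $X$. Its zero set is $X$. For a small rational $\epsilon>0$, put
$$\mathfrak b'=\mathfrak b^{1-\epsilon}\,\mathfrak q^{1/|X|}.$$
A divisor giving the lc center $\{v\}$ has positive order on $\mathfrak q$, so $v\in\operatorname{Nklt}(\mathfrak b')$. Since $\mathfrak b$ is lc near $v$, no other nearby point lies in this locus. By symmetry, every point of $X$ is an isolated point of $\operatorname{Nklt}(\mathfrak b')$.

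We have $\deg\mathfrak b'-N\le409614\,\omega^6\ell^4$. Set $m=\lfloor4.1\cdot10^5\omega^6\ell^4\rfloor$. By (F1), the map
$$H^0\big(\mathbb P^N,\mathcal O(m)\big)\longrightarrow H^0\big(\mathbb P^N,\ \mathcal O(m)\otimes\mathcal O/\mathcal J(\mathfrak b')\big)$$
is surjective. Each point of $X$ supports a nonzero direct summand of the sheaf on the right. Hence forms of degree $m$ take arbitrary values on $X$. Dehomogenizing proves (a).

**Part (b).** The lower bound is Proposition 1(a). For the upper bound, let $X=Gv$ and $X'$ be distinct orbits. For $x\in X'$, let $p_x$ be a polynomial of degree at most $m$ that interpolates the indicator function of $x$ on $X'$.

We first find a polynomial $f$ of degree at most $m+1$ that vanishes on $X'$ but not at $v$.

- If $p_x(v)=0$ for all $x\in X'$, take $f=1-\sum_xp_x$.
- Otherwise, choose $x$ with $p_x(v)\ne0$, and multiply $p_x$ by an affine function that vanishes at $x$ but not at $v$.

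Now let $p$ be a polynomial of degree at most $m$ that interpolates the indicator function of $v$ on $X$. The invariant $\sum_{g\in G}(fp)\circ g$ vanishes on $X'$ and equals $|G_v|f(v)\ne0$ at $v$. Its degree is at most $2m+1\le10^6\omega^6\ell^4$. ∎

## C Generators: Proof of Theorem 4

Use coordinates $(x,y)$ on $V\times V$, and let $\Gamma_g=\{y=gx\}$ be the graph of $g\in G$. It has codimension $N$. Put
$$L=\left\lceil\sqrt{N\ln(3|G|)}\right\rceil+1.$$

**Lemma 14.** There are a positive integer $s$ and a nonzero space $U$ of forms of one bidegree on $V\times V$ with the following properties: $\operatorname{Nklt}(U^{1/s})$ is empty, and $U^{1/s}$ has order at least $N-L$ along every $\Gamma_g$.

*Proof.* If $L\ge N$, take $U=\mathbb C$. Otherwise put $a=N-1$ and $b=L-1<a$. Let $U$ consist of the forms of bidegree $(as,as)$ that vanish to order at least $(a-b)s$ along every $\Gamma_g$.

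*The size of $U$.* Write $m=as$. By Pieri's rule, the forms of bidegree $(m,m)$ decompose under $GL(V)$ into Schur modules of shapes $(m+i,m-i)$, for $0\le i\le m$. The $i$-th summand is generated by $(x_1y_2-x_2y_1)^{m-i}(x_1y_1)^i$. So it vanishes to order at least $m-i$ along the diagonal.

By Pieri's rule again, the summands with $i\ge bs$ have total dimension $\dim\operatorname{Sym}^{m+bs}V\cdot\dim\operatorname{Sym}^{m-bs}V$. As $s\to\infty$, the fraction of the whole space that they occupy tends to
$$(1-b^2/a^2)^a\le e^{-b^2/a}\le\frac1{3|G|}.$$
A linear change of $y$ gives the same bound for each $\Gamma_g$. Hence the codimension of $U$ is at most a fraction $1/3+o(1)$ of the whole space.

*The singularities of $U$.* Suppose that $\operatorname{Nklt}(U^{1/s})$ is nonempty, and take $w$ from Lemma 11 with $i=0$. The exponents of bidegree $(as,as)$ are the lattice points of a product of two simplices. Its centroid is $(as/N)\mathbf 1$, which lies in the half-space $\langle w,\alpha\rangle<s\langle w,\mathbf 1\rangle$.

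By (F4), this half-space contains at least a fraction $1/e-o(1)$ of the lattice points. The error is uniform in $w$, because we are counting in dilates of convex subsets of one fixed polytope. None of these points is a leading exponent of $U$. Since $1/e>1/3$, this is a contradiction for large $s$. ∎

*Proof of Theorem 4.* Let $\sigma=\sigma(G,V)$. Choose homogeneous invariants $f_1,\dots,f_r$ of degrees between $1$ and $\sigma$ with no common zero besides the origin. Let $I\subset\mathbb C[V]$ be the ideal generated by all homogeneous invariants of positive degree. We show that every form $p$ of degree $L\sigma$ lies in $I$.

On $V\times V\times\mathbb A^1$, consider the system
$$\mathfrak b=U^{1/s}\cdot\big(f_1(x)-f_1(ty),\ \dots,\ f_r(x)-f_r(ty)\big)^L.$$

*General fibers.* The space $U$ is bihomogeneous, so it is unchanged by rescaling $y$. For $t\ne0$, the system $\mathfrak b_t$ therefore has order at least $(N-L)+L=N$ along each subspace $\{ty=gx\}$. By (F2), every element of $\mathcal J(\mathfrak b)$ vanishes on these subspaces for general $t$.

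*The special fiber.* We have $\mathfrak b_0=U^{1/s}\cdot(f_1(x),\dots,f_r(x))^L$, and we claim that $p(x)\in\mathcal J(\mathfrak b_0)$. Let $E$ be any divisor over $V\times V$, and choose a coordinate $x_j$ of least order along $E$ among $x_1,\dots,x_N$.

The residues of the ratios $x_i/x_j$ form a nonzero vector over the function field of $E$. So some $f_i$ does not vanish at this vector. For that index,
$$L\operatorname{ord}_Ef_i=L\deg f_i\cdot\operatorname{ord}_Ex_j\le L\sigma\operatorname{ord}_Ex_j\le\operatorname{ord}_Ep.$$
Lemma 14 gives $\operatorname{ord}_EU^{1/s}<A(E)$. Adding the two inequalities proves the claim.

*Lifting.* By (F2), there is $F(x,y,t)\in\mathcal J(\mathfrak b)$ with $F(x,y,0)=p(x)$. The action $(x,y,t)\mapsto(x,\lambda y,\lambda^{-1}t)$ of $\mathbb C^*$ preserves $\mathcal J(\mathfrak b)$. So we may replace $F$ by its component of weight zero, which has the form $P(x,ty)$.

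Then $P(x,0)=p(x)$, and $P(x,gx)=0$ for all $g\in G$. Write $P=p(x)+\sum_iq_i(x)r_i(y)$, with each $r_i$ homogeneous of positive degree. Substituting $y=gx$ and averaging over $G$ gives
$$p(x)=-\sum_iq_i(x)\cdot\frac1{|G|}\sum_{g\in G}r_i(gx)\ \in\ I.$$

Consequently, every homogeneous invariant of degree greater than $L\sigma$ lies in $(x_1,\dots,x_N)\cdot I$. Averaging such an expression over $G$ writes it as a sum of products of invariants of smaller positive degrees. Hence
$$\beta(G,V)\le L\sigma\le\sigma\left(\sqrt{N\ln(3|G|)}+2\right).\qquad∎$$
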